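# Global optimization of Lipschitz functions with unknown curved geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods for Lipschitz optimization learn a constant, while the metric or the partition is usually fixed in advance. We show that the metric can be learned too, even when it is curved, anisotropic and varies from point to point. Suppose a function has an interior maximizer and is Lipschitz for an unknown metric with a real-analytic chart. One parameter-free algorithm then finds an $\varepsilon$-optimal point with $N_\varepsilon\,\mathrm{polylog}(1/\varepsilon)$ evaluations, where $N_\varepsilon$ governs the cost of methods that are given the metric. This yields the optimal exponent in every dimension and at every positive near-optimality dimension. For $C^\infty$ charts the overhead is $\varepsilon^{-o(1)}$. The proof rests on a maximal inequality for the potential maximizers of all the metrics that fit the data. On the Boolean cube, the same inequality shows that global smoothness is polynomially more useful than local smoothness when the metric is unknown.

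## 1. Introduction

Since Piyavskii (1972) and Shubert (1972), Lipschitz optimization has relied on one observation: a poor value at a point rules out a ball around it. The cost of the resulting methods is governed by the number of balls of radius $r$ needed to cover the $r$-optimal points (Munos, 2011; Bouttier et al., 2020). That number can change by an arbitrary power of $r$ with the metric. A narrow curved valley is a single ball for one metric and polynomially many balls for another, and the user of a black box rarely knows which metric is right.

Much work has gone into removing prior knowledge. DIRECT (Jones et al., 1993), AdaLIPO (Malherbe and Vayatis, 2017) and ECP (Fourati et al., 2025) dispense with the Lipschitz constant. SOO (Munos, 2011) and SequOOL (Bartlett et al., 2019) adapt to local smoothness relative to a given partition. Other methods adapt to coordinate axes (Bull, 2015) or to a linear subspace (Sunkara and Tripathy, 2025). When introducing LIPO, Malherbe and Vayatis asked how much is gained by assuming smoothness everywhere rather than only at the maximizer.

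We consider two questions: (i) can an algorithm that knows nothing about the metric match one that is given it, and (ii) does global smoothness help in this task?

Our main result, Theorem 11, answers (i) positively, up to polylogarithmic factors, for all metrics with an analytic chart. These include anisotropic Hölder metrics in unknown nonlinear coordinates, nonlinear low-dimensional structure, and the Heisenberg metric. The algorithm follows the principle of LIPO: it samples uniformly among the points that can still be near-optimal, here for *at least one* metric that fits the data. The difficulty is that this union might be far larger than any one of its members. We prove that global smoothness prevents this. Theorem 9 then answers (ii) positively on the Boolean cube.

Section 2 gives the framework and two lower bounds. Section 3 treats an abstract dictionary of geometries, and Section 4 treats unknown smooth metrics. Proofs are in the Appendix.

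## 2. Setup and preliminary results

### 2.1 Setup and notations

**Setup.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with non-empty interior, and let $\mu$ be Lebesgue measure. An algorithm evaluates an unknown function $f$ at points chosen sequentially, possibly at random. Write
$$f^\star=\max_{\mathcal X} f,\qquad \mathcal X_r=\{x\in\mathcal X: f(x)\ge f^\star-r\}.$$
The algorithm *reaches accuracy* $\varepsilon$ when it evaluates a point of $\mathcal X_\varepsilon$. Only evaluations are counted.

**Notations.** We write $|\cdot|$ for the sup norm of real or complex vectors and $\|\cdot\|$ for the associated operator norm. The closed $\tau$-neighborhood of a set $A$ is $A^\tau$.

**Definition 1 (Smooth metric).** A smooth metric of exponent $\alpha\in(0,1]$ is a function $\rho(x,x')=\sigma(\Lambda(x,x'))$, where:

1. The *chart* $\Lambda:\mathcal X^2\to\mathbb R^d$ is continuous and $\Lambda(x,x)=0$. In the interior, $\Lambda$ is $C^1$ and $\partial_{x'}\Lambda(x,x)$ is invertible.
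2. The *gauge* $\sigma:\mathbb R^d\to[0,\infty)$ is continuous and even, has convex sublevel sets, and satisfies $\sigma(tu)\le t^\alpha\sigma(u)$ for $t\in[0,1]$.

A function is *$\rho$-Lipschitz* if $|f(x)-f(x')|\le\rho(x,x')$ for all $x,x'\in\mathcal X$.

The metric axioms are not required, and $\sigma$ may vanish on a subspace. Smoothness concerns only the chart, so $f$ may be rough and highly multimodal. The classical setting is $\Lambda=x'-x$ and $\sigma=k\|\cdot\|_2$. We set
$$V(r)=\mu\{u\in[-1,1]^d:\sigma(u)\le r\},\qquad L=\max\Big(1,\max_{|u|\le1}\sigma(u)\Big),\qquad N_\varepsilon=\sup_{r\ge\varepsilon}\frac{\mu(\mathcal X_r)}{V(r)}.$$

When the maps $\Lambda(x,\cdot)$ are injective with Jacobians bounded away from zero, $\rho$-balls of radius $r$ have volume $O(V(r))$. Then $N_\varepsilon$ is at most a constant times the largest number of such balls needed to cover $\mathcal X_r$, over $r\ge\varepsilon$. We say that $f$ has *near-optimality dimension at most* $d_0$ for $\rho$ if $N_\varepsilon=O(\varepsilon^{-d_0})$.

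### 2.2 Preliminary results

**Known metric.** Given the metric and a matching partition, DOO uses $O(\varepsilon^{-d_0})$ evaluations when the near-optimal sets have packing numbers $O(r^{-d_0})$ with $d_0>0$ (Munos, 2011). The usual spike construction shows that this exponent is the best one can hope for.

**Proposition 2 (Lower bound with known metric).** *Let $\mathcal X=[-1,1]^d$ and $\rho(x,x')=\max_i|x_i-x_i'|^{\alpha_i}$ with $\alpha_i\in(0,1]$, and let $0<d_0\le\sum_i1/\alpha_i$. There are $c,C>0$ with the following property. For small $\varepsilon$, every algorithm needs $c\,\varepsilon^{-d_0}$ evaluations to reach accuracy $\varepsilon$ with probability $1/2$ on some $\rho$-Lipschitz function with $N_r\le Cr^{-d_0}$ for all $r\le1$.*

**Arbitrary unknown metrics.** One might expect that choosing among $M$ candidate metrics costs a factor $\log M$, as in supervised learning. It can cost almost a factor $M$.

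Identify $\{0,1\}^d$ with $\mathbb F_2^d$. A *flag* is a chain of subspaces $G_0\supset\dots\supset G_d$ with $\dim G_j=d-j$. Its metric is $\rho(x,x')=2^{-j}$ for $x-x'\in G_j\setminus G_{j+1}$, with $\rho(x,x)=0$.

**Proposition 3 (Few candidates are not enough).** *There are $2^{d-1}$ metrics $\rho_z$ on $\{0,1\}^d$, each isometric to a flag metric, and $\rho_z$-Lipschitz functions $f_z$, such that every set $\mathcal X_r$ of $f_z$ is one $\rho_z$-ball of radius $r$. Yet every algorithm needs $2^{d-2}$ evaluations to reach accuracy $2^{-d}$ with probability $1/2$ on some $f_z$.*

The reason is that a sample validates a metric only outside a set of small volume, and the maximizer may lie in that set. The next section identifies a property that removes this obstruction.

## 3. Optimization with a fixed dictionary

In this section $\Omega$ is any separable metric space with a $\sigma$-finite Borel measure $\mu$, and $\mathcal X\subseteq\Omega$ is Borel with $0<\mu(\mathcal X)<\infty$. The function $f:\mathcal X\to\mathbb R$ is Borel, attains its maximum, and is extended by $-\infty$ outside $\mathcal X$.

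### 3.1 The GeoLIPO algorithm

We describe the balls of one radius by a random map that spreads every point over its own ball.

**Definition 4 (Shape).** A shape $\theta$ consists of a number $v_\theta>0$ and a jointly continuous family of maps $s_u:\Omega\to\Omega$, called *moves*. The index $u$ is a random element of a compact metric space. We require
$$Q_\theta(x,A):=\mathbb P_u\big(s_u(x)\in A\big)\le\mu(A)/v_\theta$$
for all $x\in\mathcal X$ and all Borel $A$. The *cell* $C_\theta(x)$ is the set of all points $s_u(x)$.

**Definition 5 (Dictionary).** Let $\Theta$ be a set of shapes, and call a composition of their moves a *word*. The empty word is the identity. We say that $\Theta$ is a dictionary of complexity $m\in\mathbb N^\star$ and precision $\tau$ if there are sets $\mathcal X=D_0\subseteq\dots\subseteq D_m\subseteq\Omega$ such that:

- **(D1)** $\Theta$ has at most $2^m$ elements.
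- **(D2)** $D_k\subseteq s(D_{k+1})$ for every move $s$ and every $k<m$.
- **(D3)** $\mu(\mathcal X\cap\gamma^{-1}A)\le2\mu(A)$ for every word $\gamma$ of length at most $m$ and every Borel $A$.
- **(D4)** Any family of words of length at most $m$ whose pairwise uniform distances on $D_m$ exceed $\tau$ has at most $2^m$ elements.

The essential requirement is (D4): composing moves of *different* shapes must produce few distinguishable maps.

The algorithm works in stages at scales $R_j=2^{-j}$, with tolerances $r_j=R_j/(40m)$. We write $\hat f(p)$ for the value observed at $p$. It equals $f(p)$ for exact evaluations, but the analysis allows errors up to $r_j$ at stage $j$.

> **Input:** a dictionary $\Theta$, $J\in\mathbb N^\star$, $N\ge1$, $\delta\in(0,1)$.
>
> **1. Initialization.** Set $S_0=\mathcal X$ and $n=\lceil2200\,Nm\,(m+\ln(22NJ/\delta))\rceil$.
>
> **2. Iterations.** For $j=0,\dots,J-1$, while $\mu(S_j)>0$:
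>
> - Evaluate $2n$ independent uniform points of $S_j$. Let $y$ be the best value in this sample.
> - For $\theta\in\Theta$, set $UB_\theta(x)=-\infty$ if $\mu(C_\theta(x)\setminus S_j)>0$. Otherwise set $UB_\theta(x)=3r_j+\min\hat f(p)$, over the sample points $p\in C_\theta(x)$, with $\min\emptyset=+\infty$.
> - Call $\theta$ *consistent* if $v_\theta\ge\mu(S_j)/(17N)$ and $UB_\theta(p)\ge\hat f(p)$ at every sample point with $\hat f(p)\ge y-R_j+4r_j$.
> - Set $S_{j+1}=\{x\in S_j: UB_\theta(x)\ge y-R_j/2\text{ for some consistent }\theta\}$.
>
> **3. Output.** The best point of the last sample.

*Figure 1: The GeoLIPO algorithm.*

For a single shape, the definition of $S_{j+1}$ is a one-scale version of the LIPO decision rule. Keeping every consistent hypothesis is the version-space idea of Cohn et al. (1994), on which LIPO is also based.

### 3.2 Convergence analysis

The following lemma is the core of the paper. A move may be allowed to send a point down by one level in a chain of sets. Its *leak* is the volume on which it does worse.

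**Lemma 6 (Maximal inequality).** *Let $\Theta$ be a dictionary, let $A_0\subseteq\dots\subseteq A_m\subseteq\mathcal X$ be Borel sets, and let $v>0$. Define the leak of a move by*
$$e(s)=\mu\Big(\bigcup_{i<m}A_i\setminus s^{-1}A_{i+1}\Big).$$
*Let $\Theta'$ be the set of shapes with $v_\theta\ge v$ and $\mathbb E_u\,e(s_u)\le v/(32m)$. Then*
$$\mu\big\{x\in\mathcal X:\ Q_\theta(x,A_0)\ge3/4\text{ for some }\theta\in\Theta'\big\}\le16\,\mu(A_m^\tau).$$

A union bound would lose the factor $|\Theta'|$. Without the restriction on leaks, and with straight tubes as cells, bounding such a set is an instance of the Nikodym maximal problem, which is tied to the Kakeya problem (Tao, 1999). Global smoothness is what allows the algorithm to discard leaking shapes.

**Condition 1 (A fitting shape at each scale).** Put $Y_0=\mathcal X$ and $Y_{j+1}=(\mathcal X_{R_j})^\tau$. For each $j<J$ there is $\theta_j\in\Theta$ such that:

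1. $f(x')\ge f(x)-r_j$ for all $x\in\mathcal X_{R_j}$ and all $x'\in C_{\theta_j}(x)$;
2. $\mu(Y_j)\le N v_{\theta_j}$.

**Theorem 7 (Upper bound).** *Under Condition 1, GeoLIPO outputs a point of $\mathcal X_{2^{-J}}$ with probability at least $1-\delta$. It uses*
$$O\big(N\,J\,m\,(m+\ln(NJ/\delta))\big)$$
*evaluations, with an absolute implied constant. This remains true if the values at stage $j$ have arbitrary errors of size at most $r_j$.*

The example of Proposition 3 meets all the hypotheses except (D4), with $m$, $J$ and $N$ of order $d$. Hence (D4) cannot be omitted.

**Remark 8 (Noisy evaluations).** Under independent centered Gaussian noise of variance at most one, averaging $O(r_j^{-2}\ln(nJ/\delta))$ observations per point gives the required accuracy throughout the run, with probability at least $1-\delta$. For $\varepsilon=2^{-J}$ the total cost is then $N\varepsilon^{-2}$, up to factors polynomial in $m$, $J$ and $\ln(N/\delta)$.

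### 3.3 Global versus local smoothness

Let $1\le N\le2^d$. Consider functions $f:\{0,1\}^d\to[0,1]$ together with a flag metric $\rho$ for which every $\mathcal X_r$ is covered by at most $N$ balls of radius $r$. The function belongs to $\mathrm{Glob}(N)$ if it is $\rho$-Lipschitz. It belongs to $\mathrm{Loc}(N)$ if $f\ge f^\star-\rho(x^\star,\cdot)$ for some maximizer $x^\star$.

**Theorem 9 (Separation).** *To reach accuracy $2^{-d-1}$ with probability $1/2$:*

1. *if the flag is known, $2dN$ evaluations suffice on both classes;*
2. *if it is unknown, $O(d^7N)$ evaluations suffice on $\mathrm{Glob}(N)$;*
3. *if it is unknown, $N^{1.04}/(2d+2)$ evaluations are necessary on $\mathrm{Loc}(N)$, when $N=2^{0.96d}$ and $6$ divides $d$.*

## 4. Optimization with an unknown smooth metric

### 4.1 The adaptive algorithm

We return to $\mathcal X\subset\mathbb R^d$. A long composition of analytic maps close to the identity is again a bounded analytic map, and such maps have only polylogarithmic metric entropy. This supplies (D4).

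For $g\in\mathbb N^\star$, let $m=\lceil c_d\,g^{2d+1}\rceil$, where $c_d$ is a large constant depending only on $d$. The *polynomial dictionary* $\Theta_g$ has one shape
$$s_u(x)=x+P(x,Mu)\,Mu,\qquad u\sim\mathcal U([-1,1]^d),\qquad v_\theta=|\det M|,$$
for each pair $(P,M)$ of the following kind:

- $P$ is a $d\times d$ matrix of polynomials in $2d$ variables, of degree at most $g$, with coefficients in $2^{-5g}\mathbb Z$. It satisfies $\|P-I\|\le1/10$ on the complex polydisc of radius $8$.
- $M$ is an invertible matrix with entries in $2^{-g}\mathbb Z$ and $\|M\|\le1/(4dm)$.

**Lemma 10 (Polynomial dictionary).** *$\Theta_g$ is a dictionary of complexity $m$ and precision $2^{-g}$ for the domain $[-1,1]^d\subset\Omega=\mathbb R^d$.*

The adaptive algorithm applies GeoLIPO on small cubes. It keeps the near-optimal sets away from their faces with the penalty
$$\psi_J(x)=4\cdot2^{-2(J+2)(1-|x|)}.$$

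> **Trial $(i,g,J,l)\in(\mathbb N^\star)^4$.** Put $a=2^{-i}$. For each $z\in a\mathbb Z^d$ with $z+[-a,a]^d\subseteq\mathcal X$, run GeoLIPO with inputs $(\Theta_g,J,2^l,1/2)$ on $x\mapsto f(z+ax)-\psi_J(x)$ over $[-1,1]^d$. Let $T(i,g,J,l)$ be one plus the total evaluation budget of these runs.
>
> **Iterations.** For $q=1,2,\dots$, run each trial $\big\lfloor 2^q/\big((igJl)^2\,T(i,g,J,l)\big)\big\rfloor$ times, independently.
>
> **Output.** At any time, the best point evaluated so far.

*Figure 2: The AdaGeoLIPO algorithm. Its only input is the domain $\mathcal X$.*

### 4.2 Convergence analysis

**Theorem 11 (Adaptation to the metric).** *Let $f:\mathcal X\to[0,1]$ be Lipschitz for a smooth metric $\rho=\sigma\circ\Lambda$ of exponent $\alpha$, and let $f$ have a maximizer $x^\star$ in the interior of $\mathcal X$. Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$.*

1. *If $\Lambda$ is real-analytic near $(x^\star,x^\star)$, then with probability at least $1-\delta$ AdaGeoLIPO reaches accuracy $\varepsilon$ within*
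$$C\,N_\varepsilon\,\ln^{c}(2L/\varepsilon)\,\ln(2/\delta)$$
*evaluations.*
2. *If $\Lambda$ is $C^{k+1}$ near $(x^\star,x^\star)$ with $k\ge1$, the same holds with an additional factor $(L/\varepsilon)^{2d/(\alpha k)}$.*

*Here $c=O(d^2/\alpha)$. The constant $C$ depends only on $\mathcal X,\Lambda,x^\star,\alpha$, and in the second case on $k$.*

The constant does not depend on the gauge, so the bound is uniform over arbitrarily strong anisotropy. Since the algorithm does not depend on $\rho$, one may apply the theorem with whichever metric is best for $f$. Solving for $\varepsilon$ gives the following rates.

**Corollary 12 (Fast rates).** *Suppose in addition that $f$ has near-optimality dimension at most $d_0$ for $\rho$. For an analytic chart and fixed $\delta$, the error after $n$ evaluations is, with probability at least $1-\delta$,*
$$O\big((\ln^{c}n/n)^{1/d_0}\big)\quad\text{if }d_0>0,\qquad\qquad \exp\big(-\Omega(n^{1/c})\big)\quad\text{if }d_0=0.$$
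*For a $C^\infty$ chart, it is at most $n^{-1/d_0+o(1)}$ if $d_0>0$, and decreases faster than every power of $n$ if $d_0=0$.*

By Proposition 2, the exponent $1/d_0$ cannot be improved even if the metric is known.

**Remark 13 (Boundary maximizers).** A maximizer on the boundary can make adaptation polynomially more expensive. On the Euclidean unit ball, consider $f(x)=\max(0,\langle w,x\rangle-1+2\varepsilon)$ for unit vectors $w$, as in Mayer et al. (2015). Each has $N_\varepsilon=O(1/\varepsilon)$ for $\rho=|\langle w,x'-x\rangle|$. However, $\Omega(\varepsilon^{-(d-1)/2})$ of these functions have disjoint supports, so that many evaluations are needed.

### 4.3 Examples

**Curved valleys.** Let $\Phi$ be an unknown analytic diffeomorphism defined near $\mathcal X$, and let
$$\rho(x,x')=\sum_ik_i|\Phi_i(x')-\Phi_i(x)|^{\alpha_i},\qquad k_i>0,\ \alpha_i\in(0,1].$$
Put $D=\sum_i1/\alpha_i$. Suppose $f$ is $\rho$-Lipschitz and $f^\star-f\ge c_\kappa\,\rho(x^\star,\cdot)^\kappa$ with $c_\kappa>0$ and $\kappa>1$. Then one can take $d_0=D(1-1/\kappa)$, and the error is $n^{-\kappa/(D(\kappa-1))}$ up to logarithms. For $D=d$ this is the exponent in the fast rate of Malherbe and Vayatis (2017).

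Curvature matters here. Take $\Phi=(x_1,x_2-x_1^2)$, exponents $(1,\alpha)$ with $\alpha<1/2$, and $f=f^\star-\rho(0,\cdot)$. Then $N_\varepsilon=O(1)$. By considering midpoints, a convex subset of $\mathcal X_{2r}$ has extent $O(r^{1/(2\alpha)})$ along $x_1$. Covering $\mathcal X_r$ by convex cells on which $f$ oscillates by at most $r$ therefore takes $\Omega(r^{1-1/(2\alpha)})$ cells.

**Nonlinear effective dimension.** Let $f=\varphi(\Phi_1,\dots,\Phi_s)$ with $\varphi$ Lipschitz and $s<d$. This corresponds to $k_i=0$ for $i>s$, and $\alpha_i=1$. The exponent is then determined by $\varphi$ on its $s$-dimensional domain. For the Euclidean metric, the volume ratio defining $N_\varepsilon$ is larger by a factor of order $r^{-(d-s)}$.

**Moving frames.** The chart need not come from a coordinate system. One may take $\Lambda=A(x)(x'-x)$ for an unknown analytic field of invertible matrices. Another example is
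$$\Lambda=\big(x_1'-x_1,\ x_2'-x_2,\ x_3'-x_3-\tfrac12(x_1x_2'-x_2x_1')\big),\qquad\sigma(u)=\max(|u_1|,|u_2|,|u_3|^{1/2}),$$
which is equivalent to the sub-Riemannian metric of the Heisenberg group.

### 4.4 Comparison with previous works

**Algorithms.** Table 1 lists what the closest methods must be told. Those of Bull (2015) and of Sunkara and Tripathy (2025) are nearest in purpose, since they fit the shape of their cells to the data.

| Method | Geometry fixed in advance | Adapts to |
|---|---|---|
| Piyavskii, DOO, LIPO | metric and constant | – |
| DIRECT, AdaLIPO, ECP | Euclidean metric | constant |
| SOO, SequOOL; Slivkins (2011); Grill et al. (2015) | tree of cells | smoothness along the tree |
| Bull (2015) | coordinate axes | widths along the axes |
| Wang et al. (2016); Sunkara and Tripathy (2025) | linear structure | a subspace |
| AdaGeoLIPO | smooth structure | chart and gauge |

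*Table 1: Prior knowledge used by smoothness-based methods.*

**Results.** The guarantees of SOO and SequOOL involve the near-optimality dimension relative to their partition, which can be arbitrarily larger than the one for the best metric. The instance-dependent bounds of Bachoc et al. (2021) and Zhao (2026) concern certified optimization in a known norm. To our knowledge, no earlier method attains the exponent of an unknown curved metric at every near-optimality dimension.

The earlier methods keep some advantages. SequOOL needs only local smoothness, is cheap to run, and has a nearly exponential rate at $d_0=0$ when its partition fits.

## 5. Conclusion

For globally Lipschitz functions with an interior maximizer, not knowing an analytic geometry costs only a polylogarithmic factor in evaluations. The mechanism is that the moves of all consistent metrics can be composed with one another, while their compositions remain few.

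The result concerns query complexity. The algorithm searches a dictionary of quasi-polynomial size, and its constants are not practical. An efficient implementation remains open, as does the question of whether the separation of Theorem 9 occurs for smooth metrics in $\mathbb R^d$.

## Appendix A. Proofs of Section 2

All lower bounds use the following standard fact. Suppose that $M$ functions agree with one function $f_0$ outside pairwise disjoint sets, each set containing the $\varepsilon$-optimal points of its function. Then *at least $M/2$ evaluations are needed to succeed with probability $1/2$ on all of them.* Indeed, a run on any of these functions coincides with the run on $f_0$ until it enters the corresponding set, and $n$ evaluations on $f_0$ enter at most $n$ sets.

**Proof of Proposition 2.** Put $D=\sum_i1/\alpha_i$ and $b=\varepsilon^{1-d_0/D}$, so that $V(r)=2^dr^D$ for $r\le1$. Define
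$$f_0=\max\big(0,\min(\tfrac12,\tfrac12+b-\rho(0,\cdot))\big),\qquad f_z=\max\big(f_0,\tfrac12+2\varepsilon-\rho(z,\cdot)\big).$$
There are $\Omega((b/\varepsilon)^D)=\Omega(\varepsilon^{-d_0})$ points $z$ with $\rho(0,z)\le b-2\varepsilon$ whose balls of radius $2\varepsilon$ are disjoint. Each $f_z$ is $\rho$-Lipschitz and equals $f_0$ outside its ball.

For $r<2\varepsilon$, the set $\mathcal X_r$ is a ball of radius $r$. For $2\varepsilon\le r<1/2$, it lies in a ball of radius $b+r$, and $((b+r)/r)^D=O(r^{-d_0})$. For $r\ge1/2$ the volume ratio is bounded. The standard fact concludes the proof. $\square$

**Proof of Proposition 3.** Fix a flag with metric $\rho$. For $z\notin G_1$, let $\pi_z$ exchange $0$ and $z$ and fix all other points. Put $\rho_z(x,x')=\rho(\pi_zx,\pi_zx')$ and $f_z=1-\rho_z(z,\cdot)$.

The only $2^{-d}$-optimal point of $f_z$ is $z$. Outside $z$, the function $f_z$ agrees with the function equal to $0$ at the origin and to $1-\rho(0,\cdot)$ elsewhere. The standard fact applies with $M=2^{d-1}$. $\square$

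For the comment after Theorem 7, use the shapes $x\mapsto\pi_z(\pi_zx+u)$ with $u$ uniform in some $G_j$. They satisfy (D1)–(D3) with $m=2d$, and Condition 1 with $J=d$ and $N=160m$.

## Appendix B. Proofs of Section 3

The proof of Lemma 6 combines three classical ideas. Slow growth produces almost invariant sets in the sense of Følner (1955). Extremal finite configurations can stand in for Haar measure (Milman and Schechtman, 1986, Chapter 1). Averaging over an almost invariant set transfers inequalities to the underlying space (Calderón, 1968).

**Proof of Lemma 6.** Let $\mathcal E$ be the set of moves with $e(s)\le v/(8m)$, and let $\mathcal E_k$ be the set of words of length at most $k$ in these moves.

*Step 1: words leak little.* Let $\gamma=s_k\circ\dots\circ s_1\in\mathcal E_m$, and write $\gamma_i=s_i\circ\dots\circ s_1$. If $w\in A_0$ and $\gamma(w)\notin A_m$, then $\gamma_i(w)\in A_i\setminus s_{i+1}^{-1}A_{i+1}$ for some $i<k$. By (D3),
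$$\mu(A_0\setminus\gamma^{-1}A_m)\le m\cdot2\cdot\frac v{8m}=\frac v4.\tag{1}$$

*Step 2: a length at which growth is slow.* Call a family of words *$k$-separated* if its pairwise uniform distances on $D_k$ exceed $\tau$. Let $\mathcal P_k$ be a $k$-separated subset of $\mathcal E_k$ of maximum cardinality. By (D4) these sets have at most $2^m$ elements, and $|\mathcal P_0|=1$. We may therefore fix $k<m$ with
$$|\mathcal P_{k+1}|\le2|\mathcal P_k|.$$
This choice does not depend on a point or on a shape.

*Step 3: counting at one point.* Let $x\in\mathcal X$ and $\theta\in\Theta'$ satisfy $Q_\theta(x,A_0)\ge3/4$, and let $s$ be a random move of $\theta$. Markov's inequality gives $\mathbb P(s\notin\mathcal E)\le1/4$. For each $\gamma\in\mathcal P_k$, (1) and $v_\theta\ge v$ give $\mathbb P(s(x)\in A_0\setminus\gamma^{-1}A_m)\le1/4$. Hence
$$\mathbb P\big(s\in\mathcal E\text{ and }\gamma(s(x))\in A_m\big)\ge1/4.$$
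Averaging over $\gamma$, we find one move $s\in\mathcal E$ such that $\gamma(s(x))\in A_m$ for at least a quarter of the words $\gamma\in\mathcal P_k$.

Let $\mathcal Q\subseteq\mathcal E_{k+1}$ consist of the corresponding words $\gamma\circ s$. By (D2), $\mathcal Q$ is $(k+1)$-separated and $|\mathcal Q|\ge|\mathcal P_k|/4$.

Let $\mathcal N$ be the set of members of $\mathcal P_{k+1}$ within uniform distance $\tau$, on $D_{k+1}$, of some member of $\mathcal Q$. The disjoint union $(\mathcal P_{k+1}\setminus\mathcal N)\cup\mathcal Q$ is $(k+1)$-separated, so maximality gives $|\mathcal N|\ge|\mathcal Q|$. Every member of $\mathcal N$ maps $x$ into $A_m^\tau$. Thus
$$\sum_{\gamma'\in\mathcal P_{k+1}}\mathbb I\{\gamma'(x)\in A_m^\tau\}\ge\frac{|\mathcal P_{k+1}|}8.\tag{2}$$

*Step 4: integration.* By (D3), the integral over $\mathcal X$ of the left side of (2) is at most $2|\mathcal P_{k+1}|\mu(A_m^\tau)$. The set where (2) holds therefore has measure at most $16\mu(A_m^\tau)$. $\square$

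**Proof of Theorem 7.** We maintain the invariant
$$\mathcal X_{R_j}\subseteq S_j,\qquad\mu(S_j)\le17\mu(Y_j),\tag{3}$$
which holds for $j=0$. Condition on the earlier stages and assume (3). Abbreviate $S=S_j$, $R=R_j$ and $r=r_j$, and put
$$v=\frac{\mu(S)}{17N},\qquad\eta=\frac1{32m},\qquad\lambda=\frac{n\eta}{68N}\ge m+\ln\frac{22NJ}\delta.$$
By Condition 1, $v_{\theta_j}\ge v$. Define
$$W=\mathcal X_{R-6r},\qquad A_i=\mathcal X_{R/2+6r+5ir}\quad(0\le i\le m).$$
Since $(12+5m)r\le R/2$, we have $A_m\subseteq W$.

*Step 1: near-optimal points are kept.* For a maximizer $x^\star$, the cell $C_{\theta_j}(x^\star)$ has measure at least $v_{\theta_j}$ and lies in $\mathcal X_r\subseteq S$. In particular $\mu(S)>0$. Except with probability $e^{-\lambda}$, the sample meets this cell, and then
$$f^\star-2r\le y\le f^\star+r.\tag{4}$$
The upper bound in (4) always holds.

For $x\in\mathcal X_{R-r}$, Condition 1 gives $C_{\theta_j}(x)\subseteq\mathcal X_R\subseteq S$ and $UB_{\theta_j}(x)\ge f(x)+r$. Under (4), every sample point used in the consistency test lies in $\mathcal X_{R-r}$, so $\theta_j$ is consistent. For $x\in\mathcal X_{R/2}$ we get $UB_{\theta_j}(x)\ge y-R/2$. Hence $\mathcal X_{R/2}\subseteq S_{j+1}$.

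*Step 2: consistent shapes leak little.* Fix $\theta$ with $v_\theta\ge v$ and $\mathbb E\,e(s_u)>\eta v$, where leaks refer to the sets $A_i$. For $x\in W$ let
$$B(x)=\{x'\in C_\theta(x):f(x')<f(x)-5r\},$$
and let $B(x)=\emptyset$ otherwise. If $x\in A_i\setminus s_u^{-1}A_{i+1}$, then $s_u(x)\in B(x)$. By Fubini's theorem,
$$\int_SQ_\theta(x,B(x))\,d\mu(x)>\eta v.\tag{5}$$

Let $p_1,\dots,p_{2n}$ be the sample. Put
$$Z_t=\bigcup_{i\le t}B(p_i),\qquad\xi_t=Q_\theta\big(p_t,B(p_t)\setminus Z_{t-1}\big)\in[0,1].$$
The density bound gives $\mu(Z_t)\ge\mu(Z_{t-1})+v\xi_t$. By (D3), $\int_SQ_\theta(x,Z)\,d\mu(x)\le2\mu(Z)$ for every Borel $Z$. So whenever $\mu(Z_{t-1})\le\eta v/4$, (5) yields
$$\mathbb E[\xi_t\mid p_1,\dots,p_{t-1}]\ge\frac{\eta v}{2\mu(S)}=\frac\eta{34N}.$$
Using $e^{-\xi}\le1-\xi/2$ on $[0,1]$ and conditioning successively, we get
$$\mathbb E\Big[e^{-\sum_{t\le n}\xi_t}\,\mathbb I\{\mu(Z_n)\le\eta v/4\}\Big]\le e^{-\lambda}.$$
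On the indicated event $\sum_{t\le n}\xi_t\le1$, so that event has probability at most $e^{1-\lambda}$.

Suppose now that $\mu(Z_n)>\eta v/4$. Every sample point $p\in W$ is used in the consistency test, because $\hat f(p)\ge f^\star-R+5r\ge y-R+4r$. There are two cases.

- If $\mu(Z_n\setminus S)>0$, one such point has $UB_\theta(p)=-\infty$.
- Otherwise, the second half of the sample meets $Z_n$ except with probability $e^{-\lambda}$. This gives sample points $p\in W$ and $p'\in B(p)$, and then $UB_\theta(p)\le f(p')+4r<f(p)-r\le\hat f(p)$.

In both cases $\theta$ is inconsistent. By (D1), except with probability $4\cdot2^me^{-\lambda}$, every consistent shape belongs to the set $\Theta'$ of Lemma 6.

*Step 3: kept points have mostly good cells.* Let $T$ be the set of $x\in S$ for which some $\theta$ with $v_\theta\ge v$ satisfies all of the following:

- $\mu(C_\theta(x)\setminus S)=0$;
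- $Q_\theta(x,A_0)<3/4$;
- no sample point lies in $C_\theta(x)\setminus A_0$.

For fixed $x$ and $\theta$, the first two properties imply $\mu(S\cap C_\theta(x)\setminus A_0)\ge v/4$. The third then has probability at most $e^{-\lambda}$. Thus $\mathbb E\mu(T)\le2^me^{-\lambda}\mu(S)$, and $\mu(T)\le v$ except with probability $17N2^me^{-\lambda}$.

*Step 4: conclusion.* The events of Steps 1–3 hold together except with probability $22N2^me^{-\lambda}\le\delta/J$. Assume that they do.

Let $x\in S_{j+1}\setminus T$ be kept by a consistent shape $\theta$. By (4), every sample point $p\in C_\theta(x)$ satisfies
$$f(p)\ge y-R/2-4r\ge f^\star-R/2-6r,$$
so it lies in $A_0$. Also $\mu(C_\theta(x)\setminus S)=0$, since $UB_\theta(x)>-\infty$. As $x\notin T$, we must have $Q_\theta(x,A_0)\ge3/4$. Lemma 6 gives
$$\mu(S_{j+1})\le16\mu(A_m^\tau)+v\le17\mu(Y_{j+1}),$$
where we used $A_m\subseteq\mathcal X_R$ and $v\le\mu(\mathcal X_r)$. This proves (3) for $j+1$.

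With probability at least $1-\delta$ all stages succeed. By (4), the output then has value at least $f^\star-3r_{J-1}\ge f^\star-2^{-J}$. The number of evaluations is at most $2nJ$. $\square$

**Proof of Theorem 9.** *(1)* Start from the single coset $G_0$. At depth $j=1,\dots,d$, split each retained coset into two cosets of $G_j$, evaluate one point in each, and retain the best $\lfloor N\rfloor$ cosets (or all, if there are fewer). The point evaluated in the coset of $x^\star$ lies in $\mathcal X_{2^{-j}}$, and at most $N$ cosets meet that set. So this coset is always retained, and $x^\star$ is evaluated at depth $d$.

*(2)* Use counting measure, Hamming distance and $\tau=1/2$. For each subspace $G$, take the shape $x\mapsto x+u$ with $u$ uniform in $G$ and $v_\theta=|G|$. There are at most $2^{d^2}$ subspaces, and every word is one of the $2^d$ translations. This is a dictionary with $m=d^2$ and $D_k=\mathcal X$.

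Let $\theta_j$ correspond to the ball of radius $r_j$ about $0$, which is a subspace. The set $Y_j=\mathcal X_{2R_j}$ is covered by at most $N$ balls of radius $80mr_j$, each with at most $160m\,v_{\theta_j}$ points. Theorem 7 applies with $J=d+1$ and with $160mN$ in place of $N$. It gives $O(d^7N)$ evaluations.

*(3)* Let $K$ be the set of vectors of weight at most $d/3$, so $|K|\le2^{0.92d}$. Put $b=\lceil0.04d\rceil$.

For each $z$ of weight $d/2$, there is a $b$-dimensional subspace supported on the support of $z$ whose nonzero vectors have weight at least $d/6$. This is the Gilbert–Varshamov argument. A Hamming ball of radius $d/6$ in dimension $d/2$ has at most $2^{0.4592d}$ points, and $2^{b-1}2^{0.4592d}<2^{d/2}$, so basis vectors can be chosen greedily. Choose a flag having this subspace as $G_{d-b}$, and let $\rho_z$ be its metric.

Define $f_z(z)=1$, $f_z=1-2^{-d}$ on $K$, and $f_z=1-2^{-(d-b)}$ elsewhere. If $0\ne u\in G_{d-b}$, then $z+u\in K$. If $u\notin G_{d-b}$, then $\rho_z(z,z+u)>2^{-(d-b)}$. Hence $f_z\ge1-\rho_z(z,\cdot)$.

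For $r\ge2^{-(d-b)}$, the whole cube is covered by $2^{d-b}\le N$ balls of radius $r$. For smaller $r$, we have $|\mathcal X_r|\le|K|+1\le N$. So $f_z\in\mathrm{Loc}(N)$.

Each $f_z$ differs from a common function only at $z$. The standard fact of Appendix A applies with $M=\binom d{d/2}\ge2^d/(d+1)\ge N^{1.04}/(d+1)$. $\square$

## Appendix C. Proofs of Section 4

**Proof of Lemma 10.** We use Cauchy's estimate: a holomorphic map bounded by $b$ on a polydisc of radius $1$ has derivative of norm at most $b$ at the center.

*Density.* Fix $x\in[-1,1]^d$. The map $w\mapsto(P(x,w)-I)w$ is bounded by $1/5$ for $|w|\le2$, so its derivative has norm at most $1/5$ for $|w|\le1$. On $[-1,1]^d$, the map $w\mapsto P(x,w)w$ is therefore injective and $2$-Lipschitz, with Jacobian at least $2^{-d}$. Since $Mu$ has density at most $(2^d|\det M|)^{-1}$, the point $s_u(x)$ has density at most $1/|\det M|$.

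*(D1).* The coefficients of $P$ and the entries of $M$ are bounded by $2$. There are $O_d(g^{2d})$ of them, each described by $O(g)$ bits. This gives (D1) for $c_d$ large.

*(D2).* Put $\beta=0.3/(dm)$. Every move satisfies $|s(x)-x|\le\beta$ for complex $|x|\le8$. Hence $\|\partial_xs-I\|\le\beta$ for $|x|\le7$. Let $D_k=[-1-k/m,1+k/m]^d$. For $w\in D_k$, the map $x\mapsto w-(s(x)-x)$ is a contraction of $D_{k+1}$ into itself. Its fixed point satisfies $s(x)=w$.

*(D3).* A word of length at most $m$ displaces points with $|x|\le6$ by at most $0.3$. Each move is injective on $[-7,7]^d$ with Jacobian at least $(1-\beta)^d$. So the word is injective on $[-1,1]^d$ with Jacobian at least $(1-\beta)^{dm}\ge0.7$.

*(D4).* Such a word is holomorphic and bounded by $7$ on the polydisc of radius $6$. Its Taylor coefficients of total degree $l$ are at most $7\cdot6^{-l}$. On $D_m=[-2,2]^d$, the terms of degree above $l$ therefore contribute $O_d(2^{-l})$.

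It follows that the word is determined on $D_m$, to within $2^{-g-1}$, by $O_d(g^d)$ coefficients rounded to $O_d(g)$ bits. This is the entropy bound of Kolmogorov and Tikhomirov (1959). A separated family has at most $2^{O_d(g^{d+1})}\le2^m$ members. $\square$

**Proof of Theorem 11.** Constants $C,C_1,c_0,c_1$ may depend on $\mathcal X,\Lambda,x^\star,\alpha,k$, and $C,c_0$ may change from line to line. We exhibit one trial that succeeds with probability at least $1/2$.

*Step 1: local form of the metric.* Let $A=\partial_{x'}\Lambda(x^\star,x^\star)$. By the implicit function theorem, near $(x^\star,0)$ there is a map $\Psi$ with $\Lambda(x,\Psi(x,w))=Aw$ and $\Psi(x,0)=x$. Write
$$\Psi(x,w)=x+H(x,w)w,\qquad H(x,w)=\int_0^1\partial_w\Psi(x,tw)\,dt.$$
Then $H(x^\star,0)=I$. The map $H$ is analytic in case 1 and $C^k$ in case 2.

For $a=2^{-i}$, choose $z\in a\mathbb Z^d$ with $|z-x^\star|\le a/2$. Put $\bar f(x)=f(z+ax)$ and $\bar H(x,w)=H(z+ax,aw)$. If $a$ is below a suitable constant, then $z+[-3a,3a]^d\subseteq\mathcal X$ and
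$$|\bar f(x+\bar H(x,w)w)-\bar f(x)|\le\sigma(Aw)\qquad(|x|,|w|\le1),\tag{6}$$
$$|\bar f(x)-\bar f(x')|\le L|x-x'|^\alpha\qquad(|x|,|x'|\le3).\tag{7}$$
For (6) we used $\sigma(aAw)\le\sigma(Aw)$. For (7) we used $|\Lambda(x,x')|\le C|x-x'|$ near $x^\star$, and $\sigma(u)\le L|u|^\alpha$ for $|u|\le1$. The last inequality also gives $V(\varepsilon)\ge(\varepsilon/L)^{d/\alpha}$.

*Step 2: parameters.* Set
$$h=\log_2\frac{2L}\varepsilon,\qquad J=\Big\lceil\log_2\frac2\varepsilon\Big\rceil,\qquad g=\lceil C_1h\rceil,\qquad t=c_1(mJ)^{-1/\alpha},\qquad\zeta=\Big(\frac\varepsilon{320Lm}\Big)^{1/\alpha}.$$
For $j<J$ we have $R_j\ge\varepsilon/2$, and so $L\zeta^\alpha\le r_j/4$. Fix $c_1$ small enough that
$$8t^\alpha\le\frac1{160m},\qquad t\|A^{-1}\|\le\frac1{4000\,dmJ}.$$
Since $m$ is polynomial in $g$, for any prescribed $c_0>0$ a large enough $C_1$ ensures
$$2^{-g}\le c_0\min\{\zeta,\ t^dV(\varepsilon),\ 1/(mJ)\}.\tag{8}$$

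*Step 3: polynomial approximation.* We choose $a$ and a matrix $P$ allowed in $\Theta_g$ such that $\|P-\bar H\|\le\zeta/2$ on $[-1,1]^{2d}$.

In case 1, take $a$ to be a small constant. Then $\bar H$ is holomorphic with $\|\bar H-I\|\le1/20$ on the polydisc of radius $32$. Truncate its Taylor series at degree $g$ and round the coefficients. On the polydisc of radius $8$, the error is at most
$$\sum_{l>g}(l+1)^{2d}4^{-l}+d(g+1)^{2d}8^g2^{-5g}\le2^{-g}$$
for $C_1$ large. By (8), this suffices.

In case 2, take $a$ of order $\zeta^{1/k}$, with a small constant. The Taylor polynomial of $\bar H$ of degree $k-1\le g$ has error at most $Ca^k\le\zeta/4$ on $[-1,1]^{2d}$. It differs from $I$ by at most $Ca\le1/20$ on the polydisc of radius $8$. Round it as before.

*Step 4: the shapes.* Fix $j<J$. The set $\{u\in[-1,1]^d:\sigma(u)\le8R_j\}$ is a symmetric convex body. By John's theorem it contains a parallelepiped $M_0[-1,1]^d$ with $|\det M_0|\ge c_0V(8R_j)$.

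Let $M_1=tA^{-1}M_0$, and round its entries to $2^{-g}\mathbb Z$ to obtain $M$. By (8),
$$\|M\|\le\frac1{2000\,dmJ},\qquad|\det M|\ge c_0\,t^dV(8R_j).$$
So $\theta_j=(P,M)$ belongs to $\Theta_g$. For $|x|,|u|\le1$,
$$\big|s_u(x)-x-\bar H(x,M_1u)M_1u\big|\le2d\,2^{-g}+\zeta/2\le\zeta.$$
Also $\sigma(AM_1u)\le8t^\alpha R_j\le r_j/4$. Together with (6) and (7), this gives
$$\bar f(s_u(x))\ge\bar f(x)-r_j/2.\tag{9}$$

*Step 5: Condition 1.* Let $F=\bar f-\psi_J$ on $[-1,1]^d$. Since $\psi_J\le2^{-J}$ for $|x|\le1/2$, we have $\max F\ge f^\star-2^{-J}$. A point $x$ that is $R_j$-optimal for $F$ therefore satisfies
$$\psi_J(x)\le2R_j\le2,\qquad\bar f(x)\ge f^\star-2R_j.\tag{10}$$

Moves of $\theta_j$ displace $x$ by at most $1/(1000mJ)$, and $\tau=2^{-g}$ obeys the same bound by (8). Such a displacement multiplies $\psi_J$ by at most $2^{6/(1000m)}\le1+1/(160m)$. The penalty thus increases by at most $r_j/2$. It also stays below $4$, so the displaced point stays in the cube. With (9), this proves part 1 of Condition 1 for $F$.

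By (7) and (10), $z+aY_j\subseteq\mathcal X_{8R_j}$ for $1\le j<J$, where $Y_j$ refers to $F$. The inclusion also holds for $j=0$, because $f$ takes values in $[0,1]$. Hence
$$\mu(Y_j)\le a^{-d}N_\varepsilon V(8R_j)\le C(at)^{-d}N_\varepsilon\,v_{\theta_j}.$$
Since $N_\varepsilon\ge2^{-d}\mu(\mathcal X)$, part 2 holds with some $N=2^l\le C(at)^{-d}N_\varepsilon$, $l\ge1$.

*Step 6: cost.* By Theorem 7, the trial $(i,g,J,l)$ evaluates a $2^{-J}$-optimal point of $F$ with probability at least $1/2$. At that point $\bar f\ge f^\star-2^{1-J}\ge f^\star-\varepsilon$.

We have $N_\varepsilon\le\mu(\mathcal X)/V(\varepsilon)\le C2^{hd/\alpha}$, so $i,g,J,l$ are all $O(h)$. The trial uses at most $Ca^{-d}$ cubes. Therefore
$$T':=(igJl)^2\,T(i,g,J,l)\le C\,a^{-2d}\,t^{-d}\,h^9\,m^2\,N_\varepsilon.$$
Here $m=O(h^{2d+1})$ and $t^{-d}=O((mh)^{d/\alpha})$. The factor $a^{-2d}$ is constant in case 1, and at most $C(Lm/\varepsilon)^{2d/(\alpha k)}$ in case 2.

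Let $q$ be the first round with $2^q\ge T'\lceil\log_2(1/\delta)\rceil$. This round repeats the trial at least $\lceil\log_2(1/\delta)\rceil$ times, so it fails with probability at most $\delta$. Rounds $1$ to $q$ use at most $(\pi^2/6)^42^{q+1}=O(T'\ln(2/\delta))$ evaluations in total. This is the stated bound. $\square$

## References

- F. Bachoc, T. Cesari and S. Gerchinovitz. Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. *NeurIPS*, 2021.
- P. L. Bartlett, V. Gabillon and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
- C. Bouttier, T. Cesari, M. Ducoffe and S. Gerchinovitz. Regret analysis of the Piyavskii–Shubert algorithm for global Lipschitz optimization. arXiv:2002.02390, 2020.
- A. D. Bull. Adaptive-treed bandits. *Bernoulli*, 21(4), 2015.
- A. P. Calderón. Ergodic theory and translation-invariant operators. *Proc. Natl. Acad. Sci. USA*, 59, 1968.
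- D. Cohn, L. Atlas and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.
- E. Følner. On groups with full Banach mean value. *Math. Scand.*, 3, 1955.
- F. Fourati, S. Kharrat, V. Aggarwal and M.-S. Alouini. Every call is precious: global optimization of black-box functions with unknown Lipschitz constants. arXiv:2502.04290, 2025.
- J.-B. Grill, M. Valko and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- D. R. Jones, C. D. Perttunen and B. E. Stuckman. Lipschitzian optimization without the Lipschitz constant. *J. Optim. Theory Appl.*, 79, 1993.
- A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14, 1959.
- C. Malherbe and N. Vayatis. Global optimization of Lipschitz functions. arXiv:1703.02628, 2017.
- S. Mayer, T. Ullrich and J. Vybíral. Entropy and sampling numbers of classes of ridge functions. *Constr. Approx.*, 42, 2015.
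- V. D. Milman and G. Schechtman. *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer, 1986.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 12, 1972.
- B. O. Shubert. A sequential method seeking the global maximum of a function. *SIAM J. Numer. Anal.*, 9, 1972.
- A. Slivkins. Multi-armed bandits on implicit metric spaces. *NeurIPS*, 2011.
- R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. *ICML*, 2025.
- T. Tao. The Bochner–Riesz conjecture implies the restriction conjecture. *Duke Math. J.*, 96, 1999.
- Z. Wang, F. Hutter, M. Zoghi, D. Matheson and N. de Freitas. Bayesian optimization in a billion dimensions via random embeddings. *J. Artif. Intell. Res.*, 55, 2016.
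- R. Zhao. The instance-dependent price of certified Lipschitz optimization. arXiv:2612.00986, 2026.
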